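# A Short Regret Analysis for Online Bandit Learning with Monotone Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Jin and Zhou (2015) studied bandit learning on the unit ball when each loss is a non-increasing, possibly non-convex, function of a linear form. They proved a high-probability regret bound of order $T^{2/3}$ by controlling the estimation error in every round with the matrix Freedman inequality. We give a short, self-contained proof that never bounds the estimation error. The answer of their algorithm points in the same direction as the iterate of lazy gradient descent, and therefore has at most twice its linear loss. A telescoping sum and a scalar Chernoff bound finish the argument. We recover all three of their regret theorems, for the same algorithm and with no worse constants. As a by-product, the dependence on the variation $V_T$ of the targets improves from $\sqrt{TV_T}$ to $V_T$.

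## Introduction

A bandit learner must compete with the best fixed decision while seeing only the cost of the decisions it makes. Most guarantees for continuous decision sets require convex losses (Flaxman, Kalai, and McMahan 2005). Zhang et al. (2015) showed that monotonicity can take the place of convexity in the following protocol, where $\|\cdot\|$ is the Euclidean norm.

- Before play begins, an adversary fixes unit vectors $\mathbf{u}_1,\ldots,\mathbf{u}_T\in\mathbb{R}^d$, called targets, and non-increasing functions $f_1,\ldots,f_T$. None of them is revealed.
- In round $t$, the learner submits a point $\mathbf{x}'_t$ of the unit ball and receives a random cost $c_t$ with mean $f_t(\mathbf{u}_t^\top\mathbf{x}'_t)$.

The quantity of interest is

$$\text{regret}=\sum_{t=1}^T f_t(\mathbf{u}_t^\top\mathbf{x}'_t)-\min_{\|\mathbf{x}\|\le1}\sum_{t=1}^T f_t(\mathbf{u}_t^\top\mathbf{x}).$$

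Their algorithm adds up noisy estimates of the targets and answers with the normalized sum. Their analysis treats this as an estimation problem. It bounds two quadratic variation processes, invokes the matrix Freedman inequality (Tropp 2011), and takes a union bound over the rounds. It then carries the error through the normalization and sums two series.

We show that a much weaker fact is enough. The regret of an answer is governed by the linear loss $1-\mathbf{u}_t^\top\mathbf{x}$, and *pushing a point of the ball radially out to the sphere at most doubles this loss*. We may therefore shrink the answers in any way we like for the purpose of analysis. One way of shrinking them gives exactly the iterates of lazy gradient descent, whose total loss is bounded by telescoping.

For a fixed target, this removes all the steps listed above. Markov's inequality is the only tail bound that we use without proof. The same computation covers moving targets and shows that the $T^{2/3}$ rate persists up to variation $V_T=O(T^{2/3})$, where the earlier bound needed $V_T=O(T^{1/3})$.

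## Related Work

We discuss the existing analyses first, and then the origin of our tools.

### Bandits with an Unknown Link Function

The model, the algorithm and Proposition 1 below are due to Zhang et al. (2015), who took the idea of the estimator from one-bit compressive sensing (Plan and Vershynin 2013). Later work on single-index bandits considers contextual models with monotone links (Kang et al. 2025) or general ones (Dey, Bhore, and Ghosh 2026). Kang et al. likewise bound the estimation error first and then convert it into regret. We know of no later proof of the theorems of Zhang et al., so our point of comparison is the proof printed in their paper.

One could replace the matrix inequality in that proof by the Hilbert-space inequality of Pinelis (1994). This would still rely on a vector concentration theorem, and would leave the union bound, the normalization step and the summation in place.

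### Online Linear Optimization and Martingale Inequalities

Both of our lemmas are standard, and we prove them in full. Lemma 1 is a scalar inequality of the type of Freedman (1975), proved as in Beygelzimer et al. (2011). Lemma 2 is the regret bound of lazy gradient descent (Zinkevich 2003; Shalev-Shwartz 2012), written with a smoothed norm as the potential (Abernethy et al. 2014). Pairing a pathwise regret bound with scalar concentration is familiar from online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004).

The closest work in technique is that of Rakhlin and Sridharan (2015), who derive tail bounds for the norm of a martingale by running gradient descent on its increments. We run it on the uncentered estimates instead. Its iterates are then parallel to the learner's answers, and no tail bound for the norm of the noise is needed. Huang et al. (2017) compare the normalized sum, which is Follow the Leader on the ball, with its regularized and shrunken versions, and Mhammedi (2022) also rescales the leader. The fact that the leader and the regularized leader agree once the sum is long, which we use in Theorem 2(ii), belongs to this line of work. Our contribution is to reduce the non-convex bandit bound to these tools through the factor-two comparison.

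## Regret Bounds for the Algorithm of Zhang et al.

This section recalls the algorithm and states what we prove about it.

### The Algorithm

Set $\eta=T^{-1/3}$ and $\mathbf{w}_1=\mathbf{0}$. Round $t$ consists of the following steps.

1. Let $\mathbf{x}_t=\mathbf{w}_t/\|\mathbf{w}_t\|$. If $\mathbf{w}_t=\mathbf{0}$, let $\mathbf{x}_t$ be any unit vector.
2. Independently of each other and of the past, draw $Z_t\in\{0,1\}$ with $\Pr(Z_t=1)=\eta$, and draw $\mathbf{v}_t$ uniformly from the unit sphere (that is, a normalized Gaussian vector).
3. Submit $\mathbf{x}'_t=\mathbf{v}_t$ if $Z_t=1$, and $\mathbf{x}'_t=\mathbf{x}_t$ otherwise.
4. Observe $c_t$ and set $\mathbf{w}_{t+1}=\mathbf{w}_t+\mathbf{g}_t$, where $\mathbf{g}_t=-Z_tc_t\mathbf{v}_t$.

### The Main Results

Let $\mathcal{F}_t$ be the history through round $t$, and write $\mathrm{E}_{t}[\cdot]=\mathrm{E}[\,\cdot\mid\mathcal{F}_t]$. We keep the assumptions of Zhang et al. (2015), making the conditioning on the submitted point explicit.

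- The feedback satisfies $\mathrm{E}[c_t\mid\mathcal{F}_{t-1},Z_t,\mathbf{v}_t]=f_t(\mathbf{u}_t^\top\mathbf{x}'_t)$.
- Each $f_t$ is non-increasing and $L$-Lipschitz.
- We have $|c_t|\le B$, and $|f_t|\le B$ on $[-1,1]$.

For $\mathbf{v}$ uniform on the sphere, define

$$\gamma_t=-\mathrm{E}\left[f_t(\mathbf{u}_t^\top\mathbf{v})\,\mathbf{u}_t^\top\mathbf{v}\right],\qquad \bar\gamma=\min_{t\in[T]}\gamma_t .$$

The law of $\mathbf{u}_t^\top\mathbf{v}$ is symmetric and does not depend on $\mathbf{u}_t$. Hence $\gamma_t$ depends only on $f_t$ and $d$, and $0\le\gamma_t\le B$. We assume $\bar\gamma>0$, since the bounds are otherwise vacuous. When all the $f_t$ are equal, we write $\gamma$ for the common value.

**Proposition 1.** *For every $t\in[T]$,*

$$\|\mathbf{g}_t\|\le BZ_t\quad\text{and}\quad \mathrm{E}_{t-1}[\mathbf{g}_t]=\eta\gamma_t\mathbf{u}_t. \tag{1}$$

Our theorems hold for all confidence parameters $\tau\in(0,1)$ and $1\le\ell\le T^{2/3}$. Zhang et al. work with $\delta\in(0,1)$ and

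$$\ell=\log\frac{T(d+1)}{\delta},\qquad T\ge\max\left\{e,\left(\sqrt{\ell}\,\log T\right)^3\right\}. \tag{2}$$

This choice satisfies $1\le\ell\le T^{2/3}$ and $Te^{-\ell}\le\delta$.

**A Fixed Target.** Here the functions $f_t$ may change from round to round.

**Theorem 1.** *Suppose $\mathbf{u}_1=\cdots=\mathbf{u}_T$. With probability at least $1-\tau-e^{-\ell}$,*

$$\text{regret}\le 2B\log\frac1\tau+4B\left(\frac{3L}{\bar\gamma}\sqrt{\ell}+1\right)T^{2/3}.$$

Under (2), this gives Theorems 1 and 2 of Zhang et al., which have the larger first term $4B(\log\frac1\tau+1)$. The factor $T(d+1)$ inside their logarithm turns out to be unnecessary.

**Moving Targets.** Let $\bar{\mathbf{u}}_t=\frac1t\sum_{i=1}^t\mathbf{u}_i$, and define

$$V_t=\sum_{i=1}^t\|\mathbf{u}_i-\bar{\mathbf{u}}_t\|^2,\qquad \rho_T=\min_{t\in[T]}\|\bar{\mathbf{u}}_t\|.$$

**Theorem 2.** *Suppose $f_1=\cdots=f_T$.*

*(i) With probability at least $1-\tau-e^{-\ell}$,*

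$$\text{regret}\le 2B\log\frac1\tau+2LV_T+4B\left(\frac{3L}{\gamma}\sqrt{\ell}+1\right)T^{2/3}.$$

*(ii) If $\rho_T>0$, then with probability at least $1-\tau-Te^{-\ell}$,*

$$\text{regret}\le 2B\log\frac1\tau+2L\sum_{t=2}^T\|\mathbf{u}_t-\bar{\mathbf{u}}_{t-1}\|+4B\left(\frac{3L}{\gamma\rho_T}\sqrt{\ell}+1\right)T^{2/3}.$$

Under (2), part (ii) gives Theorem 3 of Zhang et al. From that theorem they deduce their final bound, in which the middle term becomes $2L\sqrt{T(V_T+12\sqrt{V_T})}$. Part (i) is stronger than this final bound, because $V_T\le T$ and $\rho_T\le1$.

## Analysis

We prove Theorem 1, then the three facts it uses, and finally Theorem 2.

### Proof of Theorem 1

The targets are allowed to differ until the last step, so that the computation can be reused.

By monotonicity, no point of the ball has loss below $f_t(1)$ in round $t$. The learner exceeds this value by at most $2B$ when $Z_t=1$, and by at most $L(1-\mathbf{u}_t^\top\mathbf{x}_t)$ when $Z_t=0$. Thus

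$$\text{regret}\le 2B\underbrace{\sum_{t=1}^T Z_t}_{\Delta_1}+L\underbrace{\sum_{t=1}^T(1-\mathbf{u}_t^\top\mathbf{x}_t)}_{\Delta_2}. \tag{3}$$

One scalar inequality serves for both sums.

**Lemma 1.** *Let $b,s>0$ and $0<\lambda\le1$. Let $X_t$ be real and $\mathcal{F}_t$-measurable with $|X_t|\le bZ_t$. With probability at least $1-e^{-s}$,*

$$\sum_{t=1}^T\mathrm{E}_{t-1}[X_t]\le\sum_{t=1}^TX_t+b\left(\lambda\eta T+\frac{s}{\lambda}\right).$$

Taking $X_t=-Z_t$ and $b=\lambda=1$ shows that, with probability at least $1-\tau$,

$$\Delta_1\le 2T^{2/3}+\log\frac1\tau. \tag{4}$$

In all later applications we take $s=\ell$ and $\lambda=\sqrt{\ell/(\eta T)}\le1$. The last term in Lemma 1 is then $2ab/B$, where

$$a=B\sqrt{\eta T\ell}\ \ge B.$$

To bound $\Delta_2$, we shrink the answers to

$$\mathbf{y}_t=\frac{\mathbf{w}_t}{\max\{a,\|\mathbf{w}_t\|\}}.$$

This vector is $\mathcal{F}_{t-1}$-measurable and equals $\theta\mathbf{x}_t$ for some $\theta\in[0,1]$. For $|z|\le1$, the inequality $1-z\le2(1-\theta z)$ holds at $\theta=0$ and at $\theta=1$, and hence in between. Therefore

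$$1-\mathbf{u}_t^\top\mathbf{x}_t\le2(1-\mathbf{u}_t^\top\mathbf{y}_t). \tag{5}$$

The shrunken answers obey a deterministic inequality.

**Lemma 2.** *For every $\mathbf{u}$ with $\|\mathbf{u}\|\le1$,*

$$\sum_{t=1}^T\left(\mathbf{g}_t^\top(\mathbf{u}-\mathbf{y}_t)-\frac{\|\mathbf{g}_t\|^2}{2a}\right)\le\frac a2 .$$

Fix such a $\mathbf{u}$, and let $X_t$ be the $t$-th summand. By (1) and $a\ge B$,

$$|X_t|\le\frac52BZ_t,\qquad \mathrm{E}_{t-1}[X_t]\ge\eta\gamma_t\mathbf{u}_t^\top(\mathbf{u}-\mathbf{y}_t)-\frac{\eta B^2}{2a}.$$

Lemmas 1 and 2 now give, with probability at least $1-e^{-\ell}$,

$$\eta\sum_{t=1}^T\gamma_t\mathbf{u}_t^\top(\mathbf{u}-\mathbf{y}_t)\le\frac{\eta TB^2}{2a}+\frac a2+5a\le6a, \tag{6}$$

where we used $\eta TB^2\le a^2$. Since $1-\mathbf{u}_t^\top\mathbf{y}_t\ge0$ and $\gamma_t\ge\bar\gamma$, it follows that

$$\Delta_2\overset{(5)}{\le}\frac{2}{\bar\gamma}\sum_{t=1}^T\gamma_t(1-\mathbf{u}_t^\top\mathbf{y}_t)\overset{(6)}{\le}\frac{2}{\bar\gamma}\sum_{t=1}^T\gamma_t(1-\mathbf{u}_t^\top\mathbf{u})+\frac{12a}{\eta\bar\gamma}. \tag{7}$$

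Finally, let $\mathbf{u}$ be the common target, so that the last sum vanishes. As $a/\eta=B\sqrt\ell\,T^{2/3}$, substituting (4) and (7) into (3) proves the theorem. ∎

### Proof of Proposition 1

The norm bound follows from $|c_t|\le B$. By the assumption on the feedback, $\mathrm{E}_{t-1}[\mathbf{g}_t]=-\eta\,\mathrm{E}[f_t(\mathbf{u}_t^\top\mathbf{v})\mathbf{v}]$. Negating the component of $\mathbf{v}$ orthogonal to $\mathbf{u}_t$ changes neither the law of $\mathbf{v}$ nor the value of $\mathbf{u}_t^\top\mathbf{v}$, so that component contributes zero. The remaining component $(\mathbf{u}_t^\top\mathbf{v})\mathbf{u}_t$ contributes $\eta\gamma_t\mathbf{u}_t$. ∎

### Proof of Lemma 1

By scaling, assume $b=1$, so that $\mathrm{E}_{t-1}[X_t^2]\le\eta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathrm{E}_{t-1}\left[e^{-\lambda X_t}\right]\le1-\lambda\mathrm{E}_{t-1}[X_t]+\lambda^2\eta\le\exp\left(-\lambda\mathrm{E}_{t-1}[X_t]+\lambda^2\eta\right).$$

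Conditioning round by round gives

$$\mathrm{E}\exp\left(\lambda\sum_{t=1}^T\big(\mathrm{E}_{t-1}[X_t]-X_t\big)-\lambda^2\eta T\right)\le1 .$$

By Markov's inequality, the exponent exceeds $s$ with probability at most $e^{-s}$. ∎

### Proof of Lemma 2

Define

$$\Phi(\mathbf{w})=\min_{r\ge a}\left(\frac r2+\frac{\|\mathbf{w}\|^2}{2r}\right).$$

The minimum is attained at $r=\max\{a,\|\mathbf{w}\|\}$. We have $\Phi(\mathbf{0})=a/2$, and $\Phi(\mathbf{w})\ge\|\mathbf{w}\|$ by the AM–GM inequality. Let $r_t$ be the minimizer for $\mathbf{w}_t$, so that $\mathbf{y}_t=\mathbf{w}_t/r_t$. Using $r_t$ as a candidate for $\mathbf{w}_{t+1}$ gives

$$\Phi(\mathbf{w}_{t+1})\le\frac{r_t}{2}+\frac{\|\mathbf{w}_t+\mathbf{g}_t\|^2}{2r_t}\le\Phi(\mathbf{w}_t)+\mathbf{g}_t^\top\mathbf{y}_t+\frac{\|\mathbf{g}_t\|^2}{2a}.$$

Sum over $t$ and use $\sum_{t=1}^T\mathbf{g}_t^\top\mathbf{u}\le\|\mathbf{w}_{T+1}\|\le\Phi(\mathbf{w}_{T+1})$. ∎

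### Proof of Theorem 2

Inequalities (3)–(7) were derived for arbitrary targets. We use them with $\mathbf{u}=\bar{\mathbf{u}}_T$, which is deterministic and satisfies

$$\sum_{t=1}^T(1-\mathbf{u}_t^\top\bar{\mathbf{u}}_T)=T\left(1-\|\bar{\mathbf{u}}_T\|^2\right)=V_T. \tag{8}$$

**Part (i).** By (7) and (8), $\Delta_2\le2V_T+12a/(\eta\gamma)$. Substitute this and (4) into (3).

**Part (ii).** We avoid the factor two in (5) by showing that $\mathbf{y}_t=\mathbf{x}_t$ after an initial stretch. Let $m=a/(\eta\gamma\rho_T)$, and note that $m\ge1$ because $a\ge B\ge\gamma$. For each $k\in[T-1]$, apply Lemma 1 with $b=B$ to the sequence given by $X_t=\mathbf{g}_t^\top\bar{\mathbf{u}}_k/\|\bar{\mathbf{u}}_k\|$ for $t\le k$ and $X_t=0$ for $t>k$. With probability at least $1-(T-1)e^{-\ell}$, all these $k$ satisfy

$$\|\mathbf{w}_{k+1}\|\ge\frac{\mathbf{w}_{k+1}^\top\bar{\mathbf{u}}_k}{\|\bar{\mathbf{u}}_k\|}\ge\eta\gamma k\|\bar{\mathbf{u}}_k\|-2a\ge\left(\frac km-2\right)a.$$

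Hence $\mathbf{y}_{k+1}=\mathbf{x}_{k+1}$ whenever $k\ge3m$. At most $\lceil3m\rceil\le4m$ rounds remain, and $\|\mathbf{x}_t-\mathbf{y}_t\|\le1$ in each. Therefore

$$\Delta_2\le\sum_{t=1}^T(1-\mathbf{u}_t^\top\mathbf{y}_t)+4m\overset{(6),(8)}{\le}V_T+10m. \tag{9}$$

The mean minimizes the sum of squared distances, and the ball has diameter $2$. So for $t\ge2$,

$$V_t\le V_{t-1}+\|\mathbf{u}_t-\bar{\mathbf{u}}_{t-1}\|^2\le V_{t-1}+2\|\mathbf{u}_t-\bar{\mathbf{u}}_{t-1}\|.$$

Since $V_1=0$, we get $V_T\le2\sum_{t=2}^T\|\mathbf{u}_t-\bar{\mathbf{u}}_{t-1}\|$. Substituting (4) and (9) into (3), with $m=B\sqrt\ell\,T^{2/3}/(\gamma\rho_T)$, gives the claim. The total failure probability is at most $\tau+e^{-\ell}+(T-1)e^{-\ell}$. ∎

**Remark.** Zhang et al. mention, without a formal statement, the case in which both $f_t$ and $\mathbf{u}_t$ vary. Inequality (7) applies there too. It gives the bound of Theorem 1 plus the weighted variation term $\frac{2L}{\bar\gamma}\min_{\|\mathbf{u}\|\le1}\sum_{t}\gamma_t(1-\mathbf{u}_t^\top\mathbf{u})$.

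## Conclusion and Future Work

The regret bounds of Zhang et al. (2015) follow from a comparison with lazy gradient descent and one scalar exponential moment. The argument needs no concentration theorem for vectors or matrices, and it yields a bound that is linear in the variation of the targets.

Like the original proof, ours compares the learner with the smallest possible loss $f_t(1)$ in each round. It therefore says nothing when $V_T$ is of order $T$. Understanding that regime would require a direct comparison with the best fixed decision.

## References

Abernethy, J.; Lee, C.; Sinha, A.; and Tewari, A. 2014. Online linear optimization via smoothing. In *Proceedings of the 27th Conference on Learning Theory*. arXiv:1405.6076.

Beygelzimer, A.; Langford, J.; Li, L.; Reyzin, L.; and Schapire, R. E. 2011. Contextual bandit algorithms with supervised learning guarantees. In *Proceedings of the 14th International Conference on Artificial Intelligence and Statistics*. arXiv:1002.4058.

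Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2004. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50(9):2050–2057.

Dey, D.; Bhore, S.; and Ghosh, A. 2026. Optimal regret for single index bandits. arXiv:2605.09454.

Flaxman, A. D.; Kalai, A. T.; and McMahan, H. B. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *Proceedings of the 16th Annual ACM-SIAM Symposium on Discrete Algorithms*, 385–394.

Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* 3(1):100–118.

Huang, R.; Lattimore, T.; György, A.; and Szepesvári, C. 2017. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040.

Kang, Y.; Liu, M.; Yi, B.; Lyu, J.; Zhang, Z.; Zhou, D.; and Li, Y. 2025. Single index bandits: Generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751.

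Mhammedi, Z. 2022. Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4):1679–1706.

Plan, Y., and Vershynin, R. 2013. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory* 59(1):482–494.

Rakhlin, A., and Sridharan, K. 2015. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

Shalev-Shwartz, S. 2012. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4(2):107–194.

Tropp, J. A. 2011. Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16:262–270.

Zhang, L.; Yang, T.; Jin, R.; and Zhou, Z.-H. 2015. Online bandit learning for a special class of non-convex losses. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*. doi:10.1609/aaai.v29i1.9589.

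Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 928–936.
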